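\documentclass[reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\npp}{\textsc{Npp}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\PR{{\mathbb P}}
\def\EX{{\mathbb E}}
\def\cH{{\mathcal H}}
\def\cF{{\mathcal F}}
\def\cB{{\mathcal B}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Large gaps in the spectrum of number partitioning]{Large gaps in the energy spectrum of number partitioning: Factorial tails and crystallization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the number partitioning problem, $n$ weights are to be split into two groups of nearly equal total. For random weights, the levels near a fixed energy are asymptotically Poisson, as in the random energy model (REM). We ask how likely the spectrum is to have a gap exponentially longer than the mean level spacing, and what the weights look like when it does. For i.i.d.\ weights with a continuous, strictly positive density on $[0,1]$, and for every $0<s<\log 2$, we find the probability of a gap of length $e^{-sn}$ at a fixed energy, up to a factor $e^{o(n)}$. At energy zero it is $e^{O(n)}/n!$, whereas the REM gives a doubly exponentially small value. Such a gap arises because the weights line up near a lattice. For uniform weights there is a first-order transition at gap length $(2/3)^n$. Given an exponentially longer gap, one third of the weights gather at $0$ and two thirds at $1$. Given an exponentially shorter one, the weights look uniform but lie near an exponentially fine lattice.
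\end{abstract}

\maketitle

\section{Introduction}

Random instances of combinatorial optimization problems are usually studied through their typical behavior. For the number partitioning problem (\npp), this behavior is well understood: locally, the costs of the partitions look independent. In this paper we study the instances for which that picture fails by a wide margin.

An instance of the \npp\ consists of weights $X_1,\dots,X_n$. A partition is a spin configuration $\sigma\in\{-1,+1\}^n$, and its \emph{energy} is
\begin{equation}
E(\sigma)=\frac1{\sqrt n}\Bigl|\sum_{i=1}^n\sigma_iX_i\Bigr| .
\end{equation}
The set of these values is the \emph{energy spectrum}, and its minimum $E_1$ is the \emph{ground state energy}.

For i.i.d.\ weights, Karmarkar, Karp, Lueker and Odlyzko \cite{KKLO} showed that the median of $E_1$ has order $2^{-n}$. Borgs, Chayes and Pittel \cite{BCP} proved that the lowest levels converge to a Poisson process. Bauke, Franz and Mertens \cite{BFM} conjectured Poisson statistics near every fixed energy $\alpha$, and Borgs, Chayes, Mertens and Nair \cite{BCMN1} proved this \emph{local REM conjecture}. Later work treats growing energies \cite{BCMN2}, other disordered systems \cite{BK}, and random subsets of the configurations \cite{BGK,CF}.

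By the theorem of \cite{BCMN1}, an interval of $t$ mean spacings is free of levels with probability tending to $e^{-t}$, for fixed $t$. If the levels were truly independent, an interval of length $e^{-sn}$ with $s<\log2$ would be empty with doubly exponentially small probability. In the actual model, all levels are determined by only $n$ numbers, and these numbers can cooperate. What is the cheapest way for them to open a gap?

One way is to imitate a parity obstruction. Suppose that for some real $f$,
\begin{equation}\label{parity}
fX_i=a_i+\theta_i,\qquad a_i\in\Z,\qquad \sum_i a_i\text{ odd},\qquad \sum_i|\theta_i|<1 .
\end{equation}
Then each sum $f\sum_i\sigma_iX_i$ is at distance less than one from an odd integer, so the spectrum has a gap at zero. For a given $f>1$, this has probability $e^{O(n)}/n!$. Two further effects change the exponential factor. First, there are exponentially many possible frequencies $f$. Second, the obstruction need not block every configuration, since fewer than $e^{sn}$ unblocked ones can miss the interval by chance. We prove that, up to a factor $e^{o(n)}$, nothing else contributes at energy zero. At a positive energy there is a cheaper mechanism, in which all weights shrink, and we find its cost as well.

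The closest earlier result is due to Lueker \cite{Lueker}. He showed that random subset sums approximate a target within $e^{-cn}$, for some $c>0$, except with exponentially small probability. A simpler proof, also with an exponential bound, is given in \cite{dC}. Our theorem replaces such bounds, for the \npp, by matching upper and lower bounds on the factorial scale, in the whole range $0<s<\log2$. Obstructions like \eqref{parity} are familiar from additive combinatorics. A large set of residues modulo a prime $p$ whose subset sums miss a residue is essentially a dilate of a set with small sum; see the survey \cite{Vu}. Those theorems concern sets whose size is a power of $p$, while here the number of weights is logarithmic in the resolution.

\section{Statement of Results}

Throughout, $X_1,\dots,X_n$ are independent with a common density $\rho$, which is continuous and strictly positive on $[0,1]$ and vanishes elsewhere. For $\alpha\ge0$ and $0<s<\log2$, we consider the event
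\[
\cH_n(\alpha,s)=\bigl\{E(\sigma)\notin[\alpha,\alpha+e^{-sn}]\text{ for all }\sigma\bigr\}.
\]
In particular, $\cH_n(0,s)=\{E_1>e^{-sn}\}$.

The answer involves the Legendre transform of the logarithm of the central binomial coefficient. For $\lambda\geq 0$, put
\begin{equation}
\begin{gathered}
B(\lambda)=\frac{\Gamma(\lambda+1)}{\Gamma(\lambda/2+1)^2}=\int_0^1|2\cos\pi x|^\lambda\,dx,\\
\psi(s)=\sup_{\lambda\ge0}\,\bigl[\lambda s-\log B(\lambda)\bigr].
\end{gathered}
\end{equation}
The integral shows that $\log B$ is strictly convex, with derivative increasing from $0$ to $\log2$. Hence the supremum is attained at a unique $\lambda_s>0$, and $\psi$ is smooth on $(0,\log 2)$. At energy zero, the density enters only through the constant
\begin{equation}
A=\sup_{f>1}A(f),\qquad A(f)=\frac1f\Bigl(\rho(0)+2\sum_{a\in\Z,\ 1\le a<f}\rho(a/f)\Bigr).
\end{equation}

\begin{theorem}\label{thm:rate}
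Let $0<s<\log2$. Then, as $n\to\infty$,
\begin{equation}\label{rate0}
\PR(E_1>e^{-sn})=\frac{1}{n!}\,\max\{A,\,2e^s\}^n\,e^{n\psi(s)+o(n)} .
\end{equation}
For every fixed $\alpha>0$,
\begin{equation}\label{ratealpha}
\PR(\cH_n(\alpha,s))=\frac{1}{n!}\,\bigl(\rho(0)\,\alpha\sqrt n\bigr)^n\,e^{n\psi(s)+o(n)} .
\end{equation}
\end{theorem}

The second theorem describes the weights of an instance with a gap. We write $\|x\|$ for the distance from $x$ to $\Z$. Let $\pi_s$ be the probability law on $[0,\infty)$ with density
\[
B(\lambda_s)\,\bigl(2\cosh(y/\lambda_s)\bigr)^{-\lambda_s}.
\]

\begin{theorem}\label{thm:structure}
Let $0<s<\log2$, and condition on $\cH_n(\alpha,s)$. All limits below are in probability, and limits of measures are weak limits.

If $\alpha=0$ and $2e^s\ne A$, there are frequencies $f_n=f_n(X_1,\dots,X_n)\geq 1/2$ such that the empirical distribution of the numbers $n\|f_nX_i\|$ converges to $\pi_s$, and such that the following hold.
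\begin{enumerate}
\item If $2e^s>A$, then $n^{-1}\log f_n\to s$, and the empirical distribution of the weights converges to $\rho(x)\,dx$.
\item If $2e^s<A$, there is a constant $C$ such that $f_n\le C$ with probability tending to one. If in addition $\rho$ is uniform, then $f_n\to1$, and the empirical distribution of the weights converges to $\frac13\delta_0+\frac23\delta_1$.
\end{enumerate}

If $\alpha>0$, the empirical distribution of the numbers $\sqrt nX_i/\alpha$ converges to $\pi_s$.
\end{theorem}

\begin{remark}
\noindent
\begin{enumerate}
\item For uniform weights, $A=3$. The exponential rate of $n!\,\PR(E_1>e^{-sn})$ therefore has a corner at $e^{-s}=2/3$. In general $A\ge2$, and there is such a transition whenever $2<A<4$.
\item In the phase $2e^s>A$, the rate in \eqref{rate0} does not depend on $\rho$. The lattice spacing $1/f_n$ then has the same exponential order as the gap.
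\end{enumerate}
\end{remark}

\section{Proof of Theorems~\ref{thm:rate} and \ref{thm:structure}}

\subsection{Outline of the Proof}

For $m\in[-1,1]$, let $h(m)$ be the entropy, in natural units, of a spin with mean $m$. For a vector $m$, put $h(m)=\sum_ih(m_i)$. Define
\begin{equation}\label{V}
V_\lambda(y)=\max_{|m|\le1}\,[my+\lambda h(m)]=\lambda\log\bigl(2\cosh(y/\lambda)\bigr),\qquad V_0(y)=|y| .
\end{equation}
This function is even and $1$-Lipschitz in $y$, and nondecreasing in $|y|$ and in $\lambda$. It satisfies $V_\lambda(y)\ge\max\{|y|,\lambda\log2\}$. The beta integral gives $\int_0^\infty(2\cosh x)^{-\lambda}dx=1/(\lambda B(\lambda))$, so
\[
p_\lambda(y)=B(\lambda)e^{-V_\lambda(y)}
\]
is a probability density on $[0,\infty)$. Differentiating the same identity gives
\begin{equation}\label{meanV}
\int_0^\infty V_\lambda\, p_\lambda\,dy=1+\lambda(\log B)'(\lambda).
\end{equation}

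Fix $0<\eps<(\log2-s)/10$, and set
\[
\ell=\lceil\log n\rceil,\qquad \Lambda=\frac2{\log2-s},\qquad C_0=4+2\Lambda .
\]
We always take $n$ large in terms of $\rho,\alpha,s$ and $\eps$. An event is \emph{negligible} if its probability is at most $n^{-(1+c)n}$ for some $c>0$, which may depend on these parameters. The main step is the following inverse theorem. It identifies the correct relaxation of the inequality in \eqref{parity}.

\begin{theorem}\label{thm:inverse}
\noindent
\begin{enumerate}
\item Outside a negligible event, $\cH_n(0,s)$ implies that there are
\[
f\in n^{-2}\Z\cap[1-\eps,e^{(s+\eps)n}],\qquad \lambda\in n^{-1}\Z\cap[0,\Lambda],
\]
and $I\subset[n]$ with $|I^c|\le n/\ell^{3/2}$, such that
\begin{equation}\label{cert}
\sum_{i\in I}V_\lambda(n\|fX_i\|)\le n(1+\lambda s+C_0\eps).
\end{equation}
\item Let $\alpha>0$. Outside an event of probability at most $n^{-n+o(n)}$, $\cH_n(\alpha,s)$ implies that, for some $\lambda\in n^{-1}\Z\cap[0,\Lambda]$,
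\begin{equation}\label{certalpha}
\sum_{i=1}^nV_\lambda(\sqrt nX_i/\alpha)\le n(1+\lambda s+C_0\eps).
\end{equation}
\end{enumerate}
\end{theorem}

As in Lueker's argument \cite{Lueker}, we follow the measure of the set of points that lie close to a signed sum. We first show that, if there is a gap, neither this set nor its complement is very small. Nearly all weights must then be almost periods of a single set, and a Fourier mode of that set supplies $f$. To obtain the sharp inequality \eqref{cert}, we show that a second, independent frequency is too unlikely to occur. A version of Bogolyubov's argument (see \cite[Chapter 4]{TV}) then fills the gap unless \eqref{cert} holds. Finally, the probability of \eqref{cert} is computed by exponential tilting, as is done for volumes of Orlicz balls in \cite{KP}.

We will use the density of $\|fX_1\|$, which is
\[
\rho_f(\theta)=\frac1f\sum_{a\in\Z}\Bigl[\rho\Bigl(\frac{a+\theta}f\Bigr)+\rho\Bigl(\frac{a-\theta}f\Bigr)\Bigr],\qquad 0<\theta<\tfrac12 .
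\]
It has the following properties.
\begin{enumerate}
\item[$(i)$] For $f\ge1/2$, it is bounded above and below by positive constants that depend only on $\rho$.
\item[$(ii)$] As $f\to\infty$, $\rho_f\to2$ uniformly.
\item[$(iii)$] For fixed non-integer $f>1$, $\rho_f(\theta)\to A(f)$ as $\theta\to0$.
\item[$(iv)$] $\limsup_{\theta\to0}\sup_{f\ge1-\eps}\rho_f(\theta)\le A/(1-\eps)$.
\end{enumerate}
The first three are immediate from the formula. For $(iv)$, uniform continuity of $\rho$ on $[0,1]$ gives $\rho_f(\theta)\le A(f+2\theta)+o(1)$, uniformly in $f\ge1$. For $1-\eps\le f<1$ we have $\rho_f(\theta)\le(\rho(0)+\rho(1))/f+o(1)$, and $\rho(0)+\rho(1)\le A$.

\subsection{Lower Bounds}

Fix $s'\in(0,s)$, and let $\lambda=\lambda_{s'}$. Consider the set
\[
K_0=\Bigl\{y\in[-\ell^2/2,\ell^2/2]^n:\ \Bigl|\sum_iV_\lambda(y_i)-n(1+\lambda s')\Bigr|\le n^{2/3}\Bigr\}.
\]
By \eqref{meanV} and Chebyshev's inequality, it has mass $1-o(1)$ under the density $\prod_i\frac12p_\lambda(|y_i|)$. Let $K$ be the union of the closed cubes of the grid $n^{-1}\Z^n$ that meet $K_0$. Then $K\subset[-\ell^2,\ell^2]^n$ is invariant under changes of sign. Bounding the product density on $K_0$ gives
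\begin{equation}\label{volK}
\bigl|K\cap[0,\infty)^n\bigr|\ge e^{n(1+\psi(s'))-o(n)} .
\end{equation}
Call $\sigma$ \emph{unblocked} for a cube of $K$ if $|\sigma\cdot y|\ge n-1$ somewhere in the cube. It then satisfies $|\sigma\cdot y|\ge n-2$ throughout the cube, in particular at a fixed $y\in K_0$. Since $\sum_\sigma e^{\sigma\cdot y/\lambda}=e^{\sum_iV_\lambda(y_i)/\lambda}$, each cube has at most $e^{s'n+o(n)}$ unblocked configurations.

Suppose first that $\alpha>0$, and put $y_i=\sqrt nX_i/\alpha$. By \eqref{volK},
\[
\PR(y\in K)\ge\bigl(\rho(0)\alpha/\sqrt n\bigr)^ne^{n(1+\psi(s'))-o(n)} .
\]
Given the cube containing $y$, the weights are independent with densities $O(n^2)$, and only unblocked configurations can have $E(\sigma)\ge\alpha$. The expected number of energies in $[\alpha,\alpha+e^{-sn}]$ is thus at most $e^{(s'-s)n+o(n)}=o(1)$. Stirling's formula and the limit $s'\uparrow s$ give the lower bound in \eqref{ratealpha}.

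Now let $\alpha=0$. Let $f$ be either a fixed non-integer greater than $1$, or a prime in $[e^{s'n},2e^{s'n}]$. Write $fX_i=a_i+y_i/n$, with $a_i$ the nearest integer. Let $\cE_f$ be the event that $y\in K$ and $\sum_ia_i$ is odd. Given any value of $|y_1|\le\ell^2$, both parities of $a_1$ have probability bounded away from zero. Hence $(ii)$, $(iii)$ and \eqref{volK} give
\begin{equation}\label{Ef}
\PR(\cE_f)\ge\frac{e^{n\psi(s')-o(n)}}{n!}\times
\begin{cases}A(f)^n&\text{for fixed }f,\\ 2^n&\text{for prime }f\in[e^{s'n},2e^{s'n}].\end{cases}
\end{equation}
On $\cE_f$, the number $f\sigma\cdot X-\sigma\cdot y/n$ is an odd integer. So if $|\sigma\cdot y|<n-1$, then $E(\sigma)>n^{-3/2}/f>e^{-sn}$. Given the cube and the parities of all the $a_i$, the weights are again independent with densities $O(n^2)$. Counting unblocked configurations as before, we obtain $\PR(E_1>e^{-sn}\mid\cE_f)=1-o(1)$.

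Since $A(f)$ is left-continuous, non-integer $f$ suffice to approach $A$. This gives the term $A^n$ in \eqref{rate0}. For the other term we combine the $e^{s'n-o(n)}$ primes. Let $f\ne f'$ be two of them. For fixed $\theta$, as $a$ runs over the residues modulo $f$, the points $f'(a+\theta)/f$ are equally spaced modulo one. It follows that $\|fX_1\|$ and $\|f'X_1\|$ are both at most $\ell^2/n$ with probability $O(\ell^4/n^2)$. Thus $\PR(\cE_f\cap\cE_{f'})\le n^{-2n+o(n)}$. Bonferroni's inequality and \eqref{Ef} now give
\[
\PR(E_1>e^{-sn})\ge\frac1{n!}(2e^{s'})^ne^{n\psi(s')-o(n)} .
\]
Letting $s'\uparrow s$ completes the lower bound in \eqref{rate0}.

\subsection{Covered and Uncovered Sets}

We turn to Theorem~\ref{thm:inverse}, using the parameters
\begin{equation}\label{params}
\begin{gathered}
\delta=e^{-sn},\qquad \delta'=e^{-(s+\eps/4)n},\qquad \mu=e^{-\ell^5},\\
k=\lfloor n/\ell^3\rfloor,\qquad L=\ell^{13},\qquad T=\frac{n^2}{\mu\delta}=e^{sn+o(n)} .
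\end{gathered}
\end{equation}
For $S\subset[n]$ and $m\in[-1,1]^S$, put
\[
H(m)=\frac12\sum_{i\in S}m_iX_i,\qquad \Sigma(S)=\{H(\sigma):\sigma\in\{-1,+1\}^S\}.
\]
Let $z=0$ if $\alpha=0$, and $z=(2\alpha+\delta)\sqrt n/4$ otherwise. The event $\cH_n(\alpha,s)$ implies
\begin{equation}\label{hole}
\dist\bigl(z,\Sigma([n])\bigr)>3\delta .
\end{equation}

The first lemma turns a vector of high entropy into a large family of configurations. It uses the Shapley--Folkman lemma \cite{Starr}: if $Q_j\subset\R^d$ are finitely many finite sets, each point of $\sum_j\operatorname{conv}Q_j$ is a sum of points $q_j\in\operatorname{conv}Q_j$, with $q_j\in Q_j$ for all but at most $d$ indices.

\begin{lemma}\label{lem:round}
Let $S\subset[n]$, $m\in[-1,1]^S$, and $v_i\in\{-n,\dots,n\}^2$ for $i\in S$. There is $w\in\Z^2$ with $|w-\sum_im_iv_i|_\infty\le6n\ell^2$ such that
\begin{equation}\label{family}
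\cF=\Bigl\{\sigma\in\{-1,+1\}^S:\ \sum_i\sigma_iv_i=w\Bigr\}
\end{equation}
satisfies $\log|\cF|\ge h(m)-O(n/\ell)$.
\end{lemma}

\begin{proof}
Split $S$ into at most $n/\ell^2+1$ blocks of size at most $\ell^2$. Take independent spins with means $m_i$, and let $W_j$ be the sum of $\sigma_iv_i$ over block $j$. Let $N_j(w)$ count the configurations of that block with sum $w$. Since $W_j$ takes at most $n^3$ values, the entropy of the spins in block $j$ is at most $3\log n+\EX\log N_j(W_j)$.

Apply the Shapley--Folkman lemma to the point $\sum_j\EX(W_j,\log N_j(W_j))$ and the sets $Q_j=\{(w,\log N_j(w)):N_j(w)\ge1\}\subset\R^3$. Replace the at most three exceptional summands by arbitrary points of the corresponding $Q_j$. This changes the first two coordinates by at most $6n\ell^2$ and the last by at most $3\ell^2$. We obtain one value $w_j$ for each block. For $w=\sum_jw_j$ we have $|\cF|\ge\prod_jN_j(w_j)$, which gives the claim.
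\end{proof}

Next we show that the sums of such a family are spread out.

\begin{lemma}\label{lem:spread}
Outside a negligible event, the following holds for all $S\subset[n]$ and all $m,u\in[-1,1]^S$ with $h(m)\ge(s+\eps)n$. There is $\cF\subset\{-1,+1\}^S$ such that
\[
\Bigl|\sum_i(\sigma_i-m_i)X_i\Bigr|\le7\ell^2\quad\text{and}\quad\Bigl|\sum_i(\sigma_i-m_i)u_i\Bigr|\le7\ell^2\qquad(\sigma\in\cF),
\]
and such that $H(\cF)+[-\delta',\delta']$ has Lebesgue measure at least $\mu$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:round}, with $v_i=(\lfloor nX_i\rfloor,\lfloor nu_i\rfloor)$, gives a family that satisfies the two inequalities and has $|\cF|\ge e^{(s+\eps/2)n}$. There are at most $n^{3n}$ families of the form \eqref{family}. We fix one with at least $e^{(s+\eps/2)n}$ elements and take a union bound.

For $\sigma\in\cF$ and $i\in S$, let $Q_i(\sigma)$ be the closed $\delta'$-neighborhood of
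\[
\Bigl\{\frac12\sum_{j<i}\tau_jX_j:\ \tau\in\cF,\ \tau_i=-\sigma_i,\ \tau_j=\sigma_j\text{ for }j>i\Bigr\}.
\]
This set depends only on the $X_j$ with $j<i$, and a translate of it lies in $H(\cF)+[-\delta',\delta']$. Call $i$ a \emph{collision} for $\sigma$ if
\[
|Q_i(\sigma)|<\mu\qquad\text{and}\qquad\frac12\sum_{j<i}\sigma_jX_j+\sigma_iX_i\in Q_i(\sigma).
\]
Given the earlier weights, this has probability at most $\|\rho\|_\infty\mu$. So the probability that some $\sigma$ has at least $\eps n/4$ collisions is at most $4^n(\|\rho\|_\infty\mu)^{\eps n/4}$. This remains negligible after multiplication by $n^{3n}$.

Suppose that no $\sigma$ has so many collisions, but that $|H(\cF)+[-\delta',\delta']|<\mu$. Fix an interval $[r\delta',(r+1)\delta')$ with $r\in\Z$. Arrange the $\sigma\in\cF$ with $H(\sigma)$ in this interval as the leaves of a binary tree, reading coordinates from last to first. Every branching on the path to $\sigma$ is a collision for $\sigma$, so the tree has at most $2^{\eps n/4}$ leaves. Each interval that meets $H(\cF)$ is contained in $H(\cF)+[-\delta',\delta']$. This set therefore has measure at least $\delta'|\cF|2^{-\eps n/4}\ge1$, a contradiction.
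\end{proof}

In the other direction, a single gap forces a large uncovered set once a few spins are frozen.

\begin{lemma}\label{lem:fat}
Outside a negligible event, \eqref{hole} implies the following. Let $r\in\{1,n^{-1/2}\}$, let $F\subset[n]$ have $|F|=k$ and $\max_{i\in F}X_i\le r$, and let $\tau\in\{-1,+1\}^F$. Then
\[
\bigl|\{x\in[z-2r,z+2r]:\ \dist(x,H(\tau)+\Sigma(F^c))>2\delta\}\bigr|\ge\mu .
\]
\end{lemma}

\begin{proof}
For $z'\in\delta\Z\cap[-n,n]$, put
\[
U=\{x\in[z'-r,z'+r]:\dist(x,\Sigma(F^c))>2\delta\}.
\]
For fixed $F,\tau,r,z'$, this set is independent of $(X_i)_{i\in F}$. The probability that $|U|<\mu$ and $z'+\tau_iX_i\in U$ for all $i\in F$ is therefore at most $(\|\rho\|_\infty\mu)^k=e^{-(1+o(1))n\ell^2}$. There are $e^{O(n)}$ choices, so the union of these events is negligible.

Now choose $z'$ within $\delta$ of $z-H(\tau)$. Flipping $\tau_i$ shows that $H(\tau)-\tau_iX_i+\Sigma(F^c)\subset\Sigma([n])$. By \eqref{hole}, $z'+\tau_iX_i\in U$ for every $i\in F$. Hence $|U|\ge\mu$, and $U+H(\tau)$ lies in the set in the statement.
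\end{proof}

\subsection{Finding the Lattice}

Let $J$ be an interval of length $W=2\ell^3$. Let $D$ be the intersection of $J$ with a finite union of intervals of length $2\delta$. We measure the failure of $D$ to be periodic by
\[
d(y)=|\{x\in D:\ x+y\in J\setminus D\}| ,
\]
and we put $v=\min\{|D|,|J\setminus D|\}$.

\begin{lemma}\label{lem:period}
\noindent
\begin{enumerate}
\item If $yy'<0$ and $|y|\le|y'|\le1$, then $d(-y)\le2d(y)+2d(y')$.
\item Let $v\ge\mu$ and $\eta=10\ell^9/n$. Suppose that at most $n$ numbers $x_i\in(0,1]$ are given, each with $d(x_i)+d(-x_i)\le\eta v$. Then there is $f\in[1,T]$ such that $\|fx_i\|\le L/(2n)$ for all but $O(n/\ell^2)$ of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $J=[0,W]$. For $0<y\le1$, let $g_y(t)=|D\cap[t,t+y]|$ on $[0,W-y]$. Its derivative is $\mathbf 1_D(t+y)-\mathbf 1_D(t)$, so its negative and positive variations are $d(y)$ and $d(-y)$.

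(1) By reflection, we may assume $y>0$. Put $b=-y'\ge y$. For $t\ge b$,
\[
g_y(t)-g_y(t-b)\le|\{x\in D\cap[t,t+y]:x-b\notin D\}| .
\]
Move from $t=W-y$ to a point $t_0\in[0,b)$ in steps of length $b$. The intervals $[t,t+y]$ do not overlap, so $g_y(W-y)\le g_y(t_0)+d(y')$. Moreover,
\[
g_y(t_0)\le g_y(b)+d(y)\le g_y(0)+d(y')+d(y).
\]
The claim follows, because $d(-y)=d(y)+g_y(W-y)-g_y(0)$.

(2) Let $b=\max_ix_i$. If $b<6W\eta$, take $f=1$. Assume therefore that $b\ge6W\eta$.

Let $D'$ be whichever of $D$ and $J\setminus D$ has measure $v$. The function $g(t)=|D'\cap[t,t+b]|$ has total variation at most $\eta v\le vb/(6W)\le b/12$. Covering $J$ by intervals of length $b$ gives $\max g\ge vb/(2W)$. Packing such intervals in $J$ gives $\min g\le2b/3$, since $v\le W/2$. Hence, for all $t$,
\begin{equation}\label{localdensity}
\frac v{3W}\le\frac{g(t)}b\le\frac34 .
\end{equation}

For $J'=[t,t+b)$ with $[t,t+2b]\subset J$, let $\phi$ be the $b$-periodic function equal to $\mathbf 1_D$ on $J'$. We use normalized measure on $\R/b\Z$, and index Fourier coefficients by $f\in b^{-1}\Z$. By \eqref{localdensity},
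\[
\operatorname{Var}\phi=\sum_{f\ne0}|\hat\phi(f)|^2\ge\frac v{12W}.
\]
Rotation of $J'$ by $x_i$ is translation by $x_i$, possibly followed by translation by $-b$. Therefore
\[
b\,\|\phi(\cdot+x_i)-\phi\|_1\le\int_{J'}\bigl(|\mathbf 1_D(x+x_i)-\mathbf 1_D(x)|+|\mathbf 1_D(x+b)-\mathbf 1_D(x)|\bigr)dx .
\]
There are at least $W/(2b)$ disjoint choices of $J'$, and over these the right side sums to at most $2\eta v$. We can thus choose $J'$ so that
\begin{equation}\label{L1period}
\sum_i\|\phi(\cdot+x_i)-\phi\|_1\le\frac{4n\eta v}W\le48n\eta\operatorname{Var}\phi .
\end{equation}

Since $\phi$ is an indicator function, $\|\phi(\cdot+jx_i)-\phi\|_2^2\le j\|\phi(\cdot+x_i)-\phi\|_1$ for $j\geq 1$. Put $N=\lceil n/\ell^{11}\rceil$. If $\|\theta\|>1/N$, the average of $|e^{2\pi \mathrm{i}j\theta}-1|^2$ over $1\le j\le N$ is at least one. Parseval's identity and \eqref{L1period} give
\begin{equation}\label{parseval}
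\sum_{f\ne0}|\hat\phi(f)|^2\,\#\{i:\|fx_i\|>1/N\}\le48nN\eta\operatorname{Var}\phi .
\end{equation}
The function $\phi$ has at most $2/\delta$ jumps per period, so $\|\phi(\cdot+y)-\phi\|_2^2\le2y/(\delta b)$ for $y>0$. Averaging over $y\in[0,1/T]$ yields
\[
\sum_{|f|>T}|\hat\phi(f)|^2\le\frac1{T\delta b}\le\frac\mu n\le\frac12\operatorname{Var}\phi .
\]
By \eqref{parseval}, some $f$ with $1/b\le f\le T$ has $\|fx_i\|>1/N$ for at most $96nN\eta=O(n/\ell^2)$ indices.
\end{proof}

\begin{lemma}\label{lem:lattice}
Outside a negligible event, the following holds. Suppose that \eqref{hole} holds, and that some $m\in[-1+\eps,1-\eps]^n$ has $H(m)=z$ and $h(m)\ge(s+2\eps)n$. Then there is $f\in[1,T]$ such that $\|fX_i\|\le L/(2n)$ for all but $O(n/\ell^2)$ indices.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:spread} and \ref{lem:fat}, and relabel the weights in increasing order. Choose signs $\tau_i$ successively so that $|\sum_{i\le j}(\tau_i-m_i)|\le1$ for all $j$. Summation by parts gives $|H(\tau)-z|\le1$.

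Cut $[n]$ into consecutive blocks with sizes between $\ell$ and $2\ell$. Let $\bar\tau_i$ be the average of $\tau$ over the block containing $i$. It differs from the block average of $m$ by at most $2/\ell$. Hence every block contains both signs, and $h(\bar\tau)\ge h(m)-o(n)$ by concavity and uniform continuity of $h$.

Let $J=[z-\ell^3,z+\ell^3]$, and for $S\subset[n]$ put
\[
D_S=J\cap\bigl(H(\tau|_{S^c})+\Sigma(S)+[-\delta,\delta]\bigr),\qquad\Phi(S)=\log\frac{|D_S|}{|J\setminus D_S|}.
\]
The set $D_S$ increases with $S$. Fix $S_0$ with $|S_0^c|=k$. We claim that
\begin{equation}\label{both}
|D_S|\ge\mu\quad\text{and}\quad|J\setminus D_S|\ge\mu\qquad\text{if }S\subset S_0\text{ and }|S^c|\le2k .
\end{equation}
The second bound follows from Lemma~\ref{lem:fat} with $r=1$. For the first, let $S'$ be the union of the blocks contained in $S$. It omits $O(n/\ell^2)$ indices, so $h(\bar\tau|_{S'})\ge(s+\eps)n$. The ranges of the weights in the blocks have total length at most one, so $|\sum_{i\in S'}(\tau_i-\bar\tau_i)X_i|\le4\ell$. Apply Lemma~\ref{lem:spread} to $\bar\tau|_{S'}$, and extend the resulting configurations by $\tau$. Their sums lie within $O(\ell^2)$ of $z$, which proves \eqref{both}.

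Starting from $S_0$, repeatedly remove an index whose removal lowers $\Phi$ by more than $\ell^9/n$. In the range of \eqref{both} we have $|\Phi|\le2\ell^5$. The process therefore stops after at most $4n/\ell^4<k-1$ steps. Let $S$ be the final set, and define $d$ and $v$ using $D=D_S$. For every $i\in S$ we have $\Phi(S)-\Phi(S\setminus\{i\})\le\ell^9/n$, and hence
\[
|D_S\setminus D_{S\setminus\{i\}}|\le2\ell^9v/n .
\]
If $x\in D_{S\setminus\{i\}}$ and $x-\tau_iX_i\in J$, then $x-\tau_iX_i\in D_S$. It follows that
\[
d(-\tau_iX_i)\le2\ell^9v/n\qquad(i\in S).
\]

Consider the last block contained in $S$. All but $O(n/\ell^2)$ indices belong to $S$ and precede this block. For each such $i$, the block contains an index $j$ with $\tau_j=-\tau_i$ and $X_j\ge X_i$. Lemma~\ref{lem:period}(1) gives $d(X_i)+d(-X_i)\le10\ell^9v/n$, and Lemma~\ref{lem:period}(2) completes the proof.
\end{proof}

\subsection{The Sharp Constraint}

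Lemma~\ref{lem:lattice}, with $m=0$, already gives $\PR(E_1>e^{-sn})\le n^{-n+o(n)}$. To find the exponential factor, we must replace the bound $L/n$ by \eqref{cert}. This inequality will come from convex duality.

\begin{lemma}\label{lem:dual}
Let $I\subset[n]$ with $|I^c|\le n/\ell$, and let $x,y\in\R^I$. Suppose that no $m\in[-1,1]^I$ satisfies
\[
h(m)\ge(s+2\eps)n,\qquad m\cdot x=0,\qquad m\cdot y=(1+3\eps)n .
\]
Then there are $\gamma\in\R$ and $\lambda\in[0,\Lambda]$ such that
\[
\sum_{i\in I}V_\lambda(y_i+\gamma x_i)\le n\bigl(1+\lambda s+(C_0-1)\eps\bigr).
\]
\end{lemma}

\begin{proof}
The first two constraints define a convex set containing $0$. The maximum of $m\cdot y$ on this set is therefore less than $(1+3\eps)n$. The point $m=0$ satisfies Slater's condition, so Lagrange duality and \eqref{V} give $\gamma\in\R$ and $\lambda\ge0$ with
\[
\sum_{i\in I}V_\lambda(y_i+\gamma x_i)-\lambda(s+2\eps)n\le(1+3\eps)n .
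\]
Since $V_\lambda\ge\lambda\log2$, this forces $\lambda\le\Lambda$, and the claim follows.
\end{proof}

The next lemma says that weights near a lattice are unlikely to have further structure. Put $P_f=\{x\in[0,1]:\|fx\|\le L/n\}$. For $f\ge1/2$, this set is covered by the intervals
\begin{equation}\label{cells}
\{x:|fx-a|\le L/n\},\qquad a=0,\dots,N-1,
\end{equation}
where now $N=\lfloor f+3/2\rfloor\in[f,4f]$. In particular, $|P_f|\le8L/n$.

\begin{lemma}\label{lem:generic}
Outside a negligible event, the following holds for all $f,t\in n^{-2}\Z$ with $1/2\le f\le e^n$ and $|t|\le e^n$. Let $Q$ be either of the sets
\[
\{x\in P_f:\|tx\|\le n^{-0.49}\},\qquad P_f\cap[0,n^{-0.05}].
\]
If $P_f$ contains at least $n-n/\ell$ weights and $Q$ contains at least $\eps n/2$ weights, then $|Q|>n^{-1.01}$.
\end{lemma}

\begin{proof}
There are $e^{O(n)}$ choices of $f$, $t$, $Q$ and the two sets of indices. The total probability of the choices with $|Q|\le n^{-1.01}$ is at most
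\[
e^{O(n)}(L/n)^{n-n/\ell}\,(n^{-0.01})^{\eps n/2}=n^{-(1+\eps/200)n+o(n)} .\qedhere
\]
\end{proof}

The frequency in Lemma~\ref{lem:lattice} may be a multiple of the one that causes the gap. We remove this ambiguity as follows.

\begin{definition}\label{def:reduced}
Let $f\in n^{-2}\Z\cap[1/2,T+1]$ and $|I^c|\le n/\ell^{3/2}$. Suppose that $fX_i=a_i+\theta_i$ for $i\in I$, with $a_i\in\Z$ and $|\theta_i|\le L/n$. The pair $(f,I)$ is \emph{reduced} if one of the following holds:
\begin{enumerate}
\item[(a)] for every prime $p$, at least $k$ of the $a_i$ are not divisible by $p$;
\item[(b)] $f=1$, and all the $a_i$ vanish.
\end{enumerate}
We put $R=n^{0.4}$ in case (a) and $R=n^{-0.6}$ in case (b), and define
\[
\cB=\{x\in[-R,R]:\ \|fx\|\le n^{-0.6}\}.
\]
\end{definition}

\begin{lemma}\label{lem:mix}
Assume the conclusion of Lemma~\ref{lem:generic}. Let $(f,I)$ be reduced, and let $S\subset I$ have $|S|\ge\eps n$. In case \textup{(a)}, assume that for each prime $p$, more than $n^{0.99}$ of the $a_i$ with $i\in S$ are not divisible by $p$.

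Then there is $x_0$, with $|x_0|\le n^{0.6}$ in case \textup{(a)} and $|x_0|\le n^{-0.4}$ in case \textup{(b)}, that has the following property. If $Y,U\subset\R$ are bounded sets of measure at least $\mu/n$ and $U-Y\subset x_0+\cB$, then $U$ meets $Y+\Sigma(S)+[-\delta,\delta]$.
\end{lemma}

\begin{proof}
With the weights fixed, let $\nu$ be the density of $H(\sigma)+\xi$, where $\sigma\in\{-1,+1\}^S$ and $\xi\in[-\delta,\delta]$ are independent and uniform. Its Fourier transform is
\[
\hat\nu(t)=\frac{\sin2\pi\delta t}{2\pi\delta t}\prod_{i\in S}\cos(\pi tX_i).
\]
Let $\Omega=\{t:|\hat\nu(t)|\ge\mu^2\}$, a subset of $[-e^n+1,e^n-1]$. We first show that
\begin{equation}\label{bohr}
\|tx\|\le n^{-0.04}\qquad\text{for all }t\in\Omega\text{ and }x\in\cB .
\end{equation}

Let $t\in\Omega$. Since $|\cos\pi x|\le e^{-2\|x\|^2}$, we have $\sum_{i\in S}\|tX_i\|^2\le\ell^5$. Round $t$ to $t'\in n^{-2}\Z$, and put $\kappa=t'/f$. All but at most $n^{0.99}$ of the weights indexed by $S$ lie in $Q=\{x\in P_f:\|t'x\|\le n^{-0.49}\}$. Applying Lemma~\ref{lem:generic}, and estimating the measure of $Q$ in each interval \eqref{cells}, we get
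\[
n^{-1.01}<|Q|\le16\,n^{-0.49}\bigl(L/n+1/|\kappa|\bigr).
\]
Hence $|\kappa|=O(n^{0.52})$. This proves \eqref{bohr} in case (b).

In case (a), let $\cA=\{a\in\{0,\dots,N-1\}:\|\kappa a\|\le n^{-0.47}\}$. By the bound on $\kappa$, the interval \eqref{cells} meets $Q$ only if $a\in\cA$. This has two consequences. First, $|Q|\le2L|\cA|/(nf)$, so $|\cA|\ge n^{-0.02}N$. Second, by the assumption on $S$, the elements of $\cA$ have greatest common divisor one.

Consider the points $(a,b)\in\Z^2$ with $a\in\cA$ and $b$ the integer nearest to $\kappa a$. They include the origin, and they lie in a parallelogram of area $2Nn^{-0.47}$. If they were not collinear, Pick's theorem would give their convex hull an area of at least $(|\cA|-2)/2\ge|\cA|/6$, which is too large. So they are multiples of a single primitive vector, and by coprimality this vector may be taken to be $(1,j)$. Thus $a|\kappa-j|\le n^{-0.47}$ for all $a\in\cA$. Since $\max\cA\ge|\cA|/2$, we obtain
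\[
|t-jf|\le3n^{-0.45},\qquad|j|=O(n^{0.52}).
\]
Now $\|tx\|\le|j|\,\|fx\|+|t-jf|\,|x|$ gives \eqref{bohr}.

Define $G(x)=\int_\Omega\hat\nu(t)e^{2\pi \mathrm{i}tx}dt$. This function is real and continuous, and it vanishes at infinity. Let $|G|$ attain its maximum $M$ at $x_0$. For bounded measurable sets $Y$ and $U$, Plancherel's identity gives
\begin{equation}\label{plancherel}
\Bigl|\int_Y\int_U(\nu-G)(u-y)\,du\,dy\Bigr|\le\mu^2\sqrt{|Y||U|}.
\end{equation}
Taking $Y=[0,1]$ and $U=[-n,n]$ shows that $M\ge1/(3n)$.

Fix $x\in\cB$, and let $\omega(t)$ be $tx$ minus its nearest integer. The bounded function
\[
g(w)=\int_\Omega\hat\nu(t)e^{2\pi \mathrm{i}tx_0}e^{2\pi \mathrm{i}\omega(t)w}\,dt,\qquad w\in\R,
\]
equals $G(x_0+wx)$ at integers $w$. By \eqref{bohr} and Bernstein's inequality for band-limited functions, $\|g'\|_\infty\le2\pi n^{-0.04}\|g\|_\infty$. Since $\|g\|_\infty\le M+\|g'\|_\infty$, it follows that $\|g'\|_\infty\le M/2$. Thus $|G-G(x_0)|\le M/2$ on $x_0+\cB$.

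For $Y$ and $U$ as in the statement, \eqref{plancherel} and $\nu\ge0$ now give
\begin{equation}\label{positive}
\int_Y\int_U\nu(u-y)\,du\,dy\ge\frac{|Y||U|}{6n}-\mu^2\sqrt{|Y||U|}\ge\frac{|Y||U|}{7n}>0 .
\end{equation}
This proves the intersection property.

To locate $x_0$, take $Y=\{x:|x|\le R/2,\ \|fx\|\le n^{-0.6}/2\}$ and $U=x_0+Y$. Then $|Y|\ge1/n$, and \eqref{positive} shows that $\nu$ gives mass at least $1/(7n^2)$ to $[x_0-R,x_0+R]$. By Hoeffding's inequality,
\[
|x_0|\le R+\delta+\ell\sqrt n\max_{i\in S}X_i .
\]
The maximum is at most $1$ in case (a) and at most $L/n$ in case (b).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:inverse}}

Rounding $f$ to $n^{-2}\Z$ and rounding $\lambda$ down to $n^{-1}\Z$ costs only $O(1)$ in \eqref{cert} and \eqref{certalpha}. So it is enough to prove these inequalities for real parameters, with $C_0-1$ in place of $C_0$ and with $1-o(1)\le f\le T+2$.

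We begin with (2). Apply Lemma~\ref{lem:dual} with $I=[n]$, $x=0$ and $y_i=\sqrt nX_i/\alpha$. Either \eqref{certalpha} follows, or there is $m$ with $h(m)\ge(s+2\eps)n$ and $H(m)=(1+3\eps)\alpha\sqrt n/2$. In the latter case, $zm/H(m)$ satisfies the assumptions of Lemma~\ref{lem:lattice}, because shrinking $m$ increases its entropy. After rounding $f$, a union bound shows that the conclusion of that lemma has probability at most $e^{O(n)}(L/n)^{n-n/\ell}=n^{-n+o(n)}$. This proves (2).

For (1), assume $\cH_n(0,s)$ and the conclusions of Lemmas~\ref{lem:spread}, \ref{lem:fat}, \ref{lem:lattice} and \ref{lem:generic}. From here on the weights are fixed.

\smallskip\noindent\emph{Step 1: Reducing the frequency.}
Lemma~\ref{lem:lattice}, with $m=0$, gives $f$ and $I$ such that $fX_i=a_i+\theta_i$ and $|\theta_i|\le L/(2n)$ on $I$. We repeat the following operation.

If fewer than $2k$ of the $a_i$ are nonzero, discard their indices, set $f=1$ and $\theta_i=X_i$, and stop. Otherwise, look for a prime $p$ that divides all but fewer than $k$ of the $a_i$. If there is none, round $f$ to $n^{-2}\Z$, adjust the $\theta_i$, and stop. If there is one, discard the indices with $p\nmid a_i$ and divide $f$, $a_i$ and $\theta_i$ by $p$.

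After a division, some $a_i$ is still positive, so $f\ge1-L/n$ throughout. If $\lceil\log_2L\rceil$ divisions occur, then all $|\theta_i|\le1/n$, and the required inequality holds with $\lambda=0$. In any case, only $O(k\log L)=O(n/\ell^2)$ indices have been discarded. We may therefore assume that the process stops at a reduced pair $(f,I)$.

In case (a) of Definition~\ref{def:reduced}, we also have
\begin{equation}\label{mass}
\sum_{i\in I}X_i\ge n^{0.9}.
\end{equation}
For $f\le n^{0.05}$, this holds because at least $k$ of the weights are at least $1/(2f)$. For $f>n^{0.05}$, we have $|P_f\cap[0,n^{-0.05}]|\le6Ln^{-1.05}$. By Lemma~\ref{lem:generic}, this set contains fewer than $\eps n/2$ weights, and \eqref{mass} follows again.

\smallskip\noindent\emph{Step 2: Filling the gap.}
We claim that there is no $m\in[-1,1]^I$ with
\begin{equation}\label{nom}
h(m)\ge(s+2\eps)n,\quad\sum_{i\in I}m_i\theta_i=1+3\eps,\quad\text{and, in case (a),}\quad\sum_{i\in I}m_iX_i=0 .
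\end{equation}
Suppose that there is one. Partition $I$ uniformly at random into $S_1$, $S_2$ and $F$, with $|S_2|=\lceil\eps n\rceil$ and $|F|=k$. For any $u\in[-1,1]^I$, Hoeffding's inequality for sampling without replacement \cite{Hoeffding} gives
\[
\Bigl|\sum_{i\in S_j}u_i-\frac{|S_j|}{|I|}\sum_{i\in I}u_i\Bigr|\le n^{0.6}\qquad(j=1,2)
\]
with probability at least $1-e^{-n^{0.1}}$. Apply this to the vectors with entries $X_i$, $m_iX_i$, $m_in\theta_i/L$ and $\mathbf 1_{\{p\nmid a_i\}}$. There are only $O(n^2)$ distinct vectors of the last kind, since each nonzero $a_i$ has $O(n)$ prime factors. We can therefore fix a partition such that $S_2$ satisfies the assumptions of Lemma~\ref{lem:mix},
\begin{equation}\label{S1a}
\sum_{i\in S_1}m_i\theta_i=(1-\eps)(1+3\eps)+o(1)\ge1+\eps,
\end{equation}
and, in case (a),
\begin{equation}\label{S1b}
\sum_{i\in S_1}X_i\ge\tfrac12n^{0.9},\qquad\Bigl|\sum_{i\in S_1}m_iX_i\Bigr|\le n^{0.6}.
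\end{equation}
Let $x_0$ be given by Lemma~\ref{lem:mix} for $S_2$.

Choose signs $\tau$ on $I^c\cup F$ greedily, so that $|H(\tau)|\le1/2$. Apply Lemma~\ref{lem:fat} to $\tau|_F$, with $r=1$ in case (a) and $r=n^{-1/2}$ in case (b). Translate the resulting set by $-H(\tau)$, and split it into $n$ parts according to the value of $fx$ modulo one. We obtain a set $U$ of measure at least $\mu/n$, all of whose points $u$ satisfy
\begin{equation}\label{Ufar}
\dist\bigl(u,\Sigma(S_1)+\Sigma(S_2)\bigr)>2\delta .
\end{equation}
Fix $u_0\in U$. Then $|u_0|\le1/2+2r$, and
\begin{equation}\label{Unear}
|u-u_0|\le4r,\qquad\|f(u-u_0)\|\le1/n\qquad(u\in U).
\end{equation}

We now steer the spins in $S_1$ toward $x_1=u_0-x_0$. In case (a), choose $\beta\in[-1,1]$ with
\[
\frac12\sum_{i\in S_1}a_i+\frac\beta2\equiv fx_1\pmod1 .
\]
In case (b), put $\beta=2x_1$. Then the same congruence holds, and $|\beta|\le1+o(1)$. We look for $m'_i=cm_i+c'$, $i\in S_1$, such that
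\begin{equation}\label{steer}
H(m')=x_1,\qquad\sum_{i\in S_1}m'_i\theta_i=\beta .
\end{equation}
In case (b), the two equations coincide, and we take $c'=0$. In case (a), the first equation determines $c'$ as a continuous function of $c\in[-1,1]$, and $c'=O(n^{-0.3})$ by \eqref{S1b}. Its contribution to the second equation is $O(Ln^{-0.3})=o(1)$. In both cases, \eqref{S1a} and the intermediate value theorem give a solution with $|c|\le1-\eps/2$. Consequently $m'\in[-1,1]^{S_1}$, and
\[
h(m')\ge h(m)-\eps n\log2-o(n)\ge(s+\eps)n .
\]

Apply Lemma~\ref{lem:spread} to $m'$ and the vector $(n\theta_i/L)_{i\in S_1}$, and put $Y=H(\cF)+[-\delta',\delta']$. Then $|Y|\ge\mu$. For $\sigma\in\cF$ we have
\[
fH(\sigma)\equiv\frac12\sum_{i\in S_1}a_i+\frac12\sum_{i\in S_1}\sigma_i\theta_i\pmod1 .
\]
Moreover, $f\delta'$ is exponentially small by \eqref{params}. So \eqref{steer} gives, for all $y\in Y$,
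\[
|y-x_1|\le4\ell^2,\qquad\|f(y-x_1)\|\le4\ell^2L/n .
\]
In case (b), where $\theta_i=X_i$, we even have $|y-x_1|\le4\ell^2L/n$, and \eqref{Unear} reduces to $|u-u_0|\le1/n$. Thus in both cases $U-Y\subset x_0+\cB$. By Lemma~\ref{lem:mix}, some point of $U$ lies within $\delta+\delta'$ of $\Sigma(S_1)+\Sigma(S_2)$. This contradicts \eqref{Ufar}, and the claim is proved.

\smallskip\noindent\emph{Step 3: Duality.}
Since \eqref{nom} has no solution, Lemma~\ref{lem:dual} applies with $y_i=n\theta_i$. We take $x_i=X_i$ in case (a), and $x=0$, $\gamma=0$ in case (b). With $f'=f+\gamma/n$, we obtain
\[
\sum_{i\in I}V_\lambda\bigl(n(f'X_i-a_i)\bigr)\le n\bigl(1+\lambda s+(C_0-1)\eps\bigr).
\]
Replacing $f'X_i-a_i$ by $\|f'X_i\|$ can only decrease the left side. It remains to bound $f'$ in case (a). The displayed inequality implies $\sum_{i\in I}|f'X_i-a_i|=O(1)$. Hence $|f'-f|=O(Ln^{-0.9})$ by \eqref{mass}, and $1-o(1)\le f'\le T+2$. \qed

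\subsection{Upper Bounds}

For $f$ and $\lambda$ as in Theorem~\ref{thm:inverse}, put
\[
w(f,\lambda)=nB(\lambda)\,\EX e^{-V_\lambda(n\|fX_1\|)}=\int_0^{n/2}\rho_f(y/n)\,p_\lambda(y)\,dy .
\]
The densities $p_\lambda$ with $\lambda\le\Lambda$ are bounded by $B(\Lambda)e^{-y}$. By $(i)$, $w$ is bounded above and below by positive constants. By $(iv)$ and $(ii)$, uniformly in $f$ and $\lambda$,
\begin{equation}\label{wbound}
w\le\frac A{1-\eps}+o(1),\qquad\text{and}\qquad w=2+o(1)\quad\text{if }f>n .
\end{equation}
Since $n^{|I^c|}=e^{o(n)}$, Markov's inequality bounds the probability of \eqref{cert}, for a fixed triple $(f,\lambda,I)$, by
\begin{equation}\label{markov}
e^{n(1+\lambda s+C_0\eps)}\Bigl(\frac{w(f,\lambda)}{nB(\lambda)}\Bigr)^{|I|}=\frac{e^{C_0\eps n+o(n)}}{n!}\Bigl(w(f,\lambda)\,\frac{e^{\lambda s}}{B(\lambda)}\Bigr)^n .
\end{equation}
There are $e^{o(n)}$ triples with $f\le n$, and at most $e^{(s+\eps)n+o(n)}$ triples in all. Summing \eqref{markov} and using \eqref{wbound} gives
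\[
\PR(E_1>e^{-sn})\le\frac{e^{n\psi(s)+O(\eps n)}}{n!}\bigl(A^n+(2e^s)^n\bigr)+n^{-(1+c)n}.
\]
As $\eps$ is arbitrary, this proves \eqref{rate0}.

For $\alpha>0$ we have, uniformly in $\lambda\le\Lambda$,
\[
\EX e^{-V_\lambda(\sqrt nX_1/\alpha)}=(1+o(1))\frac{\rho(0)\alpha}{\sqrt n\,B(\lambda)} .
\]
So the probability of \eqref{certalpha} is at most
\begin{equation}\label{markovalpha}
\frac{e^{C_0\eps n+o(n)}}{n!}\Bigl(\rho(0)\alpha\sqrt n\,\frac{e^{\lambda s}}{B(\lambda)}\Bigr)^n .
\end{equation}
Summing over the $O(n)$ values of $\lambda$ and adding $n^{-n+o(n)}$ gives \eqref{ratealpha}. This completes the proof of Theorem~\ref{thm:rate}.

\subsection{The Conditioned Weights}

We now prove Theorem~\ref{thm:structure}, starting with $\alpha=0$. Let $\eps=\eps_n$ tend to zero so slowly that the exceptional event in Theorem~\ref{thm:inverse} has probability $o(\PR(E_1>e^{-sn}))$. Let $(f_n,\lambda^{(n)},I_n)$ be the first triple satisfying \eqref{cert}, in some fixed order. If there is none, put $f_n=1$.

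The sum of the bounds \eqref{markov} equals $\PR(E_1>e^{-sn})$ up to a factor $e^{o(n)}$. Any class of triples whose total contribution is exponentially smaller therefore has vanishing conditional probability. By strict convexity of $\log B$, this gives $\lambda^{(n)}\to\lambda_s$. In the same way, we obtain the following.
\begin{itemize}
\item If $2e^s>A$, then $n^{-1}\log f_n\to s$ and $w(f_n,\lambda^{(n)})\to2$.
\item If $2e^s<A$, then by $(ii)$ the triples with $f>C$ can be discarded, for a large constant $C$. Only $e^{o(n)}$ triples remain, so $w(f_n,\lambda^{(n)})\to A$.
\item If $2e^s<A$ and $\rho$ is uniform, then $\rho_f(\theta)\le(1+2\lfloor f+\theta\rfloor)/f$. Hence $w\to3$ forces $f_n\to1$.
\end{itemize}

For fixed $(f,\lambda,I)$, let $\widetilde\PR$ make the $X_i$ with $i\in I$ independent, with density proportional to $\rho(x)e^{-V_\lambda(n\|fx\|)}$. If $\cE$ is an event determined by these weights, the probability that both $\cE$ and \eqref{cert} occur is at most $\widetilde\PR(\cE)$ times \eqref{markov}. Under $\widetilde\PR$, the empirical average of a bounded function deviates from its mean by a fixed amount with exponentially small probability, uniformly in the triple. It is thus enough to find the limiting laws of $n\|fX_i\|$ and $X_i$ under $\widetilde\PR$, along deterministic sequences $(f,\lambda)$ with the limits listed above.

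Under $\widetilde\PR$, the variable $n\|fX_i\|$ has density $\rho_f(y/n)p_\lambda(y)/w(f,\lambda)$ on $[0,n/2]$. This density is $O(e^{-y})$, and by $(ii)$ or $(iv)$ its upper limit is at most $p_{\lambda_s}(y)$. Both densities have mass one, so the law converges to $\pi_s$ in total variation.

If $f\to\infty$, Riemann sums show that the tilted law of $X_i$ converges to $\rho(x)\,dx$. If $\rho$ is uniform, $f\to1$ and $w\to3$, the tilted law concentrates near $\{0,1\}$. The mass it gives to $[0,1/(2f)]$ is $(1+o(1))/(fw)\to1/3$. This proves the assertions for $\alpha=0$.

For $\alpha>0$, the same argument applies to \eqref{markovalpha}. It gives $\lambda^{(n)}\to\lambda_s$, and the tilted density of $\sqrt nX_i/\alpha$ is proportional to $\rho(\alpha y/\sqrt n)p_\lambda(y)$, so its law converges to $\pi_s$. \qed

\section{Generalizations and open problems}

\subsection{Shorter Gaps}

Theorem~\ref{thm:rate} treats gaps of $t$ mean spacings with $t$ exponentially large, while \cite{BCMN1} treats bounded $t$. Our proof does not cover the range in between. As $s\uparrow\log2$, one has $\psi(s)=-\frac12\log(\log2-s)+O(1)$. Formally substituting $s=\log2-n^{-1}\log t$ in \eqref{rate0} gives $e^{O(n)}(n\log t)^{-n/2}$. This suggests that, at energy zero, crystallization overtakes the Poisson value $e^{-t}$ when $t$ is about $\frac12n\log n$. We leave this as a conjecture.

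\subsection{Other Distributions}

The boundedness of the weights is essential. For exponentially distributed weights, the event $X_1>1+X_2+\dots+X_n$ has probability of order $2^{-n}$, which is far larger than \eqref{rate0}. It would be interesting to determine the gap probability for tails at which a single dominant weight competes with crystallization. A second question concerns partitions into $q>2$ subsets, where parity should be replaced by divisibility by $q$.

\begin{thebibliography}{99}

\bibitem{BFM} H.~Bauke, S.~Franz and S.~Mertens, \emph{Number partitioning as a random energy model}, J. Stat. Mech. (2004), P04003.

\bibitem{BGK} G.~Ben Arous, V.~Gayrard and A.~Kuptsov, \emph{A new REM conjecture}, arXiv:math/0612373.

\bibitem{BCMN1} C.~Borgs, J.~Chayes, S.~Mertens and C.~Nair, \emph{Proof of the local REM conjecture for number partitioning I: Constant energy scales}, Random Structures Algorithms \textbf{34} (2009), 217--240.

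\bibitem{BCMN2} C.~Borgs, J.~Chayes, S.~Mertens and C.~Nair, \emph{Proof of the local REM conjecture for number partitioning II: Growing energy scales}, Random Structures Algorithms \textbf{34} (2009), 241--284.

\bibitem{BCP} C.~Borgs, J.~Chayes and B.~Pittel, \emph{Phase transition and finite-size scaling for the integer partitioning problem}, Random Structures Algorithms \textbf{19} (2001), 247--288.

\bibitem{BK} A.~Bovier and I.~Kurkova, \emph{Local energy statistics in disordered systems: a proof of the local REM conjecture}, Comm. Math. Phys. \textbf{263} (2006), 513--533.

\bibitem{CF} F.~Concetti and S.~Franchini, \emph{REM universality for linear random energy}, arXiv:2604.06122.

\bibitem{dC} A.~da Cunha, F.~d'Amore, F.~Giroire, H.~Lesfari, E.~Natale and L.~Viennot, \emph{Revisiting the random subset sum problem}, arXiv:2204.13929.

\bibitem{Hoeffding} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

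\bibitem{KP} Z.~Kabluchko and J.~Prochno, \emph{The maximum entropy principle and volumetric properties of Orlicz balls}, J. Math. Anal. Appl. \textbf{495} (2021), 124687.

\bibitem{KKLO} N.~Karmarkar, R.~M. Karp, G.~S. Lueker and A.~M. Odlyzko, \emph{Probabilistic analysis of optimum partitioning}, J. Appl. Probab. \textbf{23} (1986), 626--645.

\bibitem{Lueker} G.~S. Lueker, \emph{Exponentially small bounds on the expected optimum of the partition and subset sum problems}, Random Structures Algorithms \textbf{12} (1998), 51--62.

\bibitem{Starr} R.~M. Starr, \emph{Quasi-equilibria in markets with non-convex preferences}, Econometrica \textbf{37} (1969), 25--38.

\bibitem{TV} T.~Tao and V.~Vu, \emph{Additive Combinatorics}, Cambridge University Press, 2006.

\bibitem{Vu} V.~Vu, \emph{A structural approach to subset-sum problems}, arXiv:0804.3211.

\end{thebibliography}

\end{document}
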